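# The Exact Cold-Start Cost of Online Clustering of Bandits under Non-Uniform User Frequencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online clustering of bandits when $n$ users from $m$ clusters visit at different rates, at most $T$ times in expectation. The benchmark is the least regret $nV$ of an algorithm that knows the law of the population and lacks only the type of each user. For arbitrary unknown frequencies we obtain regret $nV+o(n)+\tilde O(\sqrt T)$, so the cost per user is optimal including its constant. We then determine the excess over $nV$ by nearly matching upper and lower bounds. Apart from $\sqrt T$, it is $n^{1-1/(2m-1)}$ for equal frequencies, $n^{1-1/(4m-6)}$ when each of $m\ge3$ clusters has one unknown frequency, and $n/(\ln n)^{1+o(1)}$ for unrestricted frequencies. Under a known heavy-tailed power law, only the $\sqrt T$ term remains.

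## 1 Introduction

Bandit algorithms suit recommendation because they learn about a user while serving her. The costly case is a user who has just arrived. Online clustering of bandits [Gentile et al., 2014] addresses this cold start by assuming that users fall into a few unknown groups, each with its own linear reward function.

Li et al. [2019] brought uneven traffic into this model. Their algorithm SCLUB has regret
$$O\Big(d\sqrt{mT}\ln T+\big(\gamma_p^{-2}+n\gamma^{-2}\lambda_x^{-3}\big)\ln T\Big),$$
where $\gamma$ is the gap between clusters and $\lambda_x$ measures item regularity. The bound requires that users of one cluster share one frequency and that distinct frequencies differ by $\gamma_p$. They left general frequencies open, and proposed letting frequent users inform infrequent ones.

Two questions remain. (a) What must a new user cost? When a typical user appears a bounded number of times, $T=O(n)$ and every algorithm has regret $O(n)$. A bound of order $n\ln T$ then says nothing, and the benefit of collaboration lies in the constant. (b) How do frequencies change the difficulty of the problem? An upper bound for one algorithm cannot say whether a long tail helps or hurts.

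We answer both by comparing the learner with an oracle that knows the population law. The main obstacle is that users overlap in time. The best first recommendation depends on how the user's later responses are correlated, and on whether she will return. The learner sees such things only once other users have returned several times. By then many first visits have been spent.

This paper makes three contributions.

1. We give an algorithm that attains the oracle's cost per user, with leading constant one, under arbitrary unknown frequencies.
2. We determine the minimax excess over the oracle in the four settings below, with the dimension, number of clusters, menu size, gap and item regularity held fixed.
3. We identify two opposite effects of frequent users. They can reveal the population early, and they can hide the repeat visits of infrequent users.

| Frequencies | Minimax excess regret |
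|---|---|
| Known heavy-tailed power law, independent of the cluster | $\tilde\Theta(\sqrt T)$ |
| Equal, as in Gentile et al. [2014] | $\tilde\Theta(\sqrt T+n^{1-1/(2m-1)})$ |
| One per cluster, as in Li et al. [2019] ($m\ge3$, $T\ge n^{6/5}$) | $\tilde\Theta(\sqrt T+n^{1-1/(4m-6)})$ |
| Unrestricted | $\tilde\Theta(\sqrt T)+n/(\ln n)^{1+o(1)}$ |

### 1.1 Related work

The closest works are those on clustering of bandits. Wang et al. [2023] and Li et al. [2025] weaken the item assumptions of the two papers above. The latter obtain $\tilde O(nd/(\gamma^2\lambda_x)+d\sqrt{mT})$ for uniform arrivals and a known gap. For a finite arm set, Lee et al. [2023] and Lu and Zhang [2026] handle arbitrary arrival distributions by grouping users by frequency. These works bound the order of the regret, with explicit dependence on parameters that we hold fixed. They do not identify the cost per user.

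Latent bandits with known cluster models are studied by Maillard and Mannor [2014] and Hong et al. [2020]. Kveton et al. [2021] and Simchowitz et al. [2021] learn a prior across tasks. Nearest to our benchmark, Kwon et al. [2022] learn the optimal history-dependent policy for a mixture of $m$ bandits, using moments up to order $2m-1$ and maximum likelihood. In these last three works each task has a known length and ends before the next begins, so our obstacle does not arise. Competing with an oracle that knows the prior is the empirical Bayes idea of Robbins [1956]. Adusumilli et al. [2026] apply it to estimation from adaptive experiments.

Our tools come largely from statistics. Moment matching and interpolation for finite mixtures appear in Heinrich and Kahn [2018] and Wu and Yang [2020]. Extrapolating visit counts is the unseen-species problem of Good and Toulmin [1956], where the attainable range is a logarithmic factor [Orlitsky et al., 2016]. From that literature we borrow Euler's transformation [Efron and Thisted, 1976] and moment-matched, size-biased priors [Wu and Yang, 2019].

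## 2 Model and Problem Definitions

Time runs over $[0,1]$. Each of $n\ge3$ users has a *type* $(\theta_i,q_i)$, where $\theta_i$ lies in the unit ball of $\mathbb R^d$ and $q_i\ge0$. Types are drawn independently from an unknown law $G$. User $i$ visits at the points of a Poisson process of rate $q_i$. Given the types, successive visitors are therefore independent draws from $p_i=q_i/\sum_jq_j$, as in Li et al. [2019]. The learner knows a number $T\ge n$ with $n\,\mathbb E_G[q]\le T$.

At a visit the learner sees the time, the user index, and a menu $D$ of $L$ items. The items are drawn independently from an unknown law $\rho$ on the unit ball. The learner chooses $x\in D$ and receives $y\in\{-1,1\}$ with mean $\theta_i^\top x$. The regret $R$ is the expected sum over all visits of $\max_{x'\in D}\theta_i^\top x'-\theta_i^\top x$.

**Gap between weight vectors.** Under $G$, the vector $\theta$ takes at most $m$ values, at mutual distance at least $\gamma$. The learner knows $m\ge2$ but not $\gamma$.

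**Item regularity.** $\mathbb E_\rho[xx^\top]\succeq\lambda_xI$ for an unknown $\lambda_x>0$. For a unit vector $w$ this gives $\mathbb P((w^\top x)^2\ge\lambda_x/2)\ge\lambda_x/2$. Hence, for every $w$,
$$\mathbb E\min_{x\in D}(w^\top x)^2\ge\kappa\|w\|^2,\qquad \kappa=(\lambda_x/2)^{L+1}.\tag{1}$$

**User frequencies.** We consider three models.

- **(F1) Known law.** The rate $q$ is independent of $\theta$ and has a known law $F$. A point mass gives equal frequencies. A *power law* has density proportional to $q^{-1-\beta}$ on $[q_0,q_0n^{1/\beta}]$ for a fixed $\beta\in(0,2]$. This corresponds to Zipf exponent $1/\beta$ and includes the 80/20 rule.
- **(F2) Tied.** The rate is an unknown function of $\theta$. This is the assumption of Li et al. [2019] without the gap $\gamma_p$.
- **(F3) Free.** There is no assumption.

A *policy* serves one user from her own visit times, menus and rewards. Let $V(G)$ be the infimum, over policies, of the expected regret of one user drawn from $G$.

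Fix the learner's random seed and all randomness belonging to users other than $i$. Any algorithm then acts on user $i$ as a policy, so $R\ge nV(G)$. An oracle that knows $G$ and $\rho$ comes arbitrarily close to this value. We study the *excess regret*
$$\mathcal E=R-nV(G)\ge0.$$

Constants $c,C$, and those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $d,m,L,\gamma,\lambda_x,\beta$. The symbols $\tilde O$ and $\lesssim$ also hide a factor $\ln^CT$.

## 3 Algorithm

Our algorithm, XCLUB (extrapolating clustering of bandits), serves each user's first $K$ visits with a policy planned for an estimated population. It serves later visits greedily from pooled data. Let $\bar K=\lceil\ln^2T\rceil$, $r=2m-1$ and $\nu=\max\{3,4m-6\}$. The parameters are as follows.

| Model | Candidate laws | $K$ | Look-ahead $X$ |
|---|---|---|---|
| F1 | $H\otimes F$, where $H$ has at most $m$ atoms | $\bar K$ | $n$ |
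| F2 | laws with at most $m$ atoms | $\bar K$ | $n^{1/\nu}$ |
| F3 | all laws | $\lceil(\ln\ln T)^2\rceil$ | $\max\{1,\ln n/(\ln\ln n)^4\}$ |

**Algorithm 1 (XCLUB).**

1. Split the users at random into halves $S_1,S_2$. Set $s_0=2^{1-\lceil\log_2T\rceil}$. Users first seen before $s_0$ get the first listed item on their first $K$ visits. Call this policy $\pi_{s_0/2}$.
2. At each time $s=s_0,2s_0,\dots,1/2$, run **Fit** and **Plan** to obtain a policy $\pi_s$.
3. Serve a user first seen in phase $[s,2s)$ with $\pi_s$ on her first $K$ visits, whenever they occur.
4. Serve all later visits with **Exploit**.

**Algorithm 2 (Fit).** Give each user in $S_1$ a *record*. If she had no visit before $s/2$ and $k\le\bar K$ visits in $[s/2,s)$, the record lists the times and menus of these visits and the first $k\wedge K$ rewards. Otherwise it is the symbol $\bot$. Return a candidate $\hat G$ that maximizes the likelihood of the records within a factor of two.

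**Algorithm 3 (Plan).** Split the menus shown to $S_2$ in $[s/2,s)$ into $K$ blocks of equal size $N$, discarding the remainder. Consider a user from $\hat G$ first seen in $[s,2s)$. The objective is her expected reward over those of her first $K$ visits that precede $\min\{1,(1+X)s\}$. Run backward induction, replacing the expectation over the $k$-th menu by the average over block $k$. Return the policy that is greedy for the resulting action values. If $N=0$, return any policy.

**Algorithm 4 (Exploit).** Run two separate stages. The first handles each user's visits $K+1,\dots,\bar K$ and the second handles the rest.

1. When a user enters a stage, freeze her own least-squares estimate.
2. An expert is an $m$-tuple from a $1/T$-net of the unit ball. It assigns to each user its entry nearest to her frozen estimate.
3. Weight the experts by $\exp(-\frac18\cdot\text{cumulative squared prediction loss in the stage})$.
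4. Let $\bar\theta$ be the weighted mean of the vectors assigned to the current user. Play $\arg\max_{x\in D}\bar\theta^\top x$.

The likelihood in Fit does not involve $\rho$. To write it, fix a phase $s$ and put
$$z=qs,\qquad u=(z,v)=(z,z\theta),\qquad d\mu=e^{-z}dG,$$
$$a_k=\int z^k\,d\mu,\qquad M_k=\int z^k(1,\theta)^{\otimes(k\wedge K)}\,d\mu.$$
Thus $\mu$ describes the users still unseen at time $s$. Hats denote the same quantities for $\hat G$, and tensor norms are Euclidean.

Take a reference measure that gives mass $1$ to $\bot$ and mass $2^{-k}$ to records of length $k$. Within length $k$, it draws uniform times, menus from $\rho^L$ and uniform signs. Its total mass is at most $3$. A record of length $k$ has density
$$p_G=\frac{\langle M_k,\Psi\rangle}{k!},\qquad \Psi=\bigotimes_{l\le k\wedge K}(1,y_lx_l),\tag{2}$$
where $x_l$ is the item chosen by $\pi_{s/2}$. Also $p_G(\bot)=1-\sum_{k\le\bar K}2^{-k}a_k/k!$.

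## 4 Results

**Theorem 1.** *Uniformly over all instances of Section 2, XCLUB satisfies*
$$R\le nV(G)+\tilde O(\sqrt T)+\begin{cases}0&\text{in F1 with a power law},\\ \tilde O(n^{1-1/(2m-1)})&\text{in F1},\\ \tilde O(n^{1-1/\nu})&\text{in F2},\\ O\big(n(\ln\ln n)^8/\ln n\big)&\text{in F3}.\end{cases}$$

**Theorem 2.** *Fix $d,L,m\ge2$, and let $\gamma,\lambda_x$ be small enough constants. For all large $n$, all $T\ge n$ and every algorithm, even one that knows $\rho$, there are instances with:*

*(a) equal known frequencies and $\mathcal E=\Omega(\sqrt T+n^{1-1/(2m-1)})$;*

*(b) tied frequencies and $\mathcal E=\Omega(\sqrt T+n^{1-1/\nu})$, provided $T\ge n^{6/5}$;*

*(c) free frequencies and $\mathcal E=\Omega(\sqrt T+n/\ln n)$;*

*(d) any prescribed power law of mean $T/n$, and $\mathcal E=\Omega(\sqrt T)$.*

**Proof sketch.** Users with $k$ visits reveal the $k$-th moments of the population, whichever policy served them. Planning needs these moments to be extrapolated over a window $X$ times longer than the one observed. Only a $2K/X$ fraction of users need a longer window. The excess is therefore about $n/X$ for the largest $X$ that the data support. We establish the admissible $X$ by interpolation in F1 and F2, and by analytic continuation in F3.

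For the lower bounds we construct two populations that cannot be distinguished before time about $1/X$. An informative first recommendation is worth its price in one and not in the other. Appendices A and B give the full proofs.

### 4.1 Discussions

First, the bound for F2 also holds for fixed users, which is the setting of SCLUB.

**Corollary 3.** *Fix any $n$ types with the cluster gap, tied frequencies and $\sum_iq_i\le T$. Let $G$ be their empirical law. Then XCLUB has $R\le nV(G)+\tilde O(\sqrt T+n^{1-1/\nu})$.*

We have $V(G)=O(1)$ by Lemma 13. The term $(\gamma_p^{-2}+n)\ln T$ of SCLUB is thus replaced by $nV(G)$ and lower-order terms, with no frequency gap.

Second, the results show when frequent users help infrequent ones. In F1, by (6) below, the excess in a phase is at most about
$$\frac{\text{number of newcomers}}{\sqrt{1+\text{number of users seen }2m-1\text{ times}}}.$$
A heavy tail supplies repeat visitors early, and equal frequencies are the worst case. In F2 the effect can reverse. A frequent cluster produces so many short histories that the rare repeat visits of the other clusters are lost among them. This changes $2m-1$ into $4m-6$.

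Third, tying frequencies to clusters is unnecessary for the leading term, but it makes the remainder polynomially smaller. Without it, Theorem 2(c) rules out any remainder $n^{1-c}$. The $n/\ln n$ instance has two known weight vectors in known proportions, so the cost comes entirely from the unknown frequency law.

Fourth, when $T=O(n)$, the leading term can be attained without clusters.

**Corollary 4.** *Run XCLUB for F3, replacing Exploit by greedy play on each user's own least-squares estimate. Then $R\le nV(G)+O(T/\ln\ln T)$ for every $G$ with $n\,\mathbb E_G[q]\le T$, with no cluster or gap assumption.*

## 5 Conclusions and Future Work

The optimal cost per user in online clustering of bandits is attainable under arbitrary frequencies. The speed of approach is set by how far early traffic can be extrapolated, and we have found it in four frequency settings.

The results are statistical and concern binary rewards. We have not tracked the dependence on $d,m,L,\gamma,\lambda_x$, which can be exponential, and we do not claim that XCLUB is computationally efficient. Efficient versions remain open, as do sharp rates for growing $m$ or vanishing $\gamma$.

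## A Proof of Theorem 1

We may assume that $T$ is large. "With high probability" means with probability at least $1-T^{-A}$, for any fixed $A$ and all large $T$.

### A.1 Later visits

**Lemma 5.** *The expected regret of Exploit is $O(\sqrt{T\ln T}+n/\ln T)$. The second term is absent if $K=\bar K$. The same holds for fixed types with $\sum_iq_i\le T$.*

**Proof.** Consider the stage entered after $k$ visits, and let $B$ be its expected number of rounds. Take the expert that rounds the true weight vectors to the net. It assigns a user a vector within $1/T$ of her own whenever her frozen estimate has error below $\gamma/4$. Given types and visit times, this fails with probability at most $Ce^{-ck}$ (Lemma 13).

There are at most $(3T)^{dm}$ experts. Taking expectations in Lemma 14 gives
$$\mathbb E\sum\big((\bar\theta-\theta)^\top x\big)^2\le C\ln T+CB(T^{-2}+e^{-ck}).$$
The vector $\bar\theta$ does not depend on the current menu. By (1), the left side is therefore at least $\kappa\,\mathbb E\sum\|\bar\theta-\theta\|^2$. A round costs at most $2\|\bar\theta-\theta\|$, so Cauchy–Schwarz bounds the regret of the stage by
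$$C\sqrt{B\ln T}+CB(T^{-1}+e^{-ck/2}).$$
In the first stage, $k=K\ge(\ln\ln T)^2$ and $B\le\min\{T,n\bar K\}$. In the second, $k=\bar K$ and $B\le T$. ∎

The first $K$ visits cost at most $2Kn$ in total, which proves the theorem when $n<\sqrt T$. From now on $\sqrt T\le n\le T$. The rest of this appendix does not use the gap.

### A.2 Estimation and planning

**Lemma 6.** *With high probability, in every phase and for all $k\le\bar K$,*
$$\|M_k-\hat M_k\|^2\lesssim C^kk!\,(a_k+\hat a_k)/n.$$
*In particular, $\hat a_k\lesssim a_k+1/n$ and $a_k\lesssim\hat a_k+1/n$ for $k\le r$.*

**Proof.** We adapt the bracketing argument of Wong and Shen [1995]. Let $\mathrm{He}(G,G')$ be the infimum, over policies used in place of $\pi_{s/2}$, of $\|\sqrt{p_G}-\sqrt{p_{G'}}\|_2$.

The tensors $M_k/k!$ have at most $(\bar K+1)^{d+1}$ distinct entries altogether, all in $[-1,1]$. Also $\|\Psi\|_1\le(d+1)^{\bar K}$. Hence there is a net of laws, of log-cardinality $\lesssim1$, that approximates every density (2) within $n^{-2}$, uniformly over records and policies.

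For $G'$ in the net, let $\Lambda=\prod_{i\in S_1}\sqrt{(p_{G'}+n^{-2})/p_G}$, evaluated at the records. Given the history at time $s/2$, the policy is fixed, users already seen have record $\bot$, and the other records are i.i.d. Bound the conditional mean of each remaining factor by its supremum over policies. Then average over the independent events that the users were seen before $s/2$. This gives
$$\mathbb E\Lambda\le\Big(\sup_\pi\int\sqrt{(p_{G'}+n^{-2})p_G}\Big)^{|S_1|}\le\Big(1-\tfrac12\mathrm{He}^2(G,G')+\tfrac2n\Big)^{|S_1|}.$$
The net point approximating $\hat G$ has $\Lambda\ge2^{-1/2}$. Markov's inequality and a union bound therefore give $\mathrm{He}^2(G,\hat G)\lesssim1/n$ with high probability.

Under the reference measure and any policy, $(1,y_lx_l)$ has conditional second-moment matrix at least $\kappa I$, by (1). By induction, $\mathbb E[\Psi\Psi^\top]\succeq\kappa^kI$ on records of length $k$. On those records $p_G\le2^ka_k/k!$. Using $(\sqrt p-\sqrt{p'})^2\ge(p-p')^2/(2p+2p')$, we obtain
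$$\mathrm{He}^2(G,\hat G)\ge\frac{(\kappa/4)^k\|M_k-\hat M_k\|^2}{2\,k!\,(a_k+\hat a_k)}.$$
This proves the first claim. The second follows because $a_k$ is an entry of $M_k$. ∎

Consider a user with parameter $u$ who is unseen at time $s$. Let $\varphi_\pi(u)$ be the expected reward of policy $\pi$ over the visits counted in Plan, where the reward is zero unless her first visit is in $[s,2s)$. Rescaling time by $\tau=(t-s)/s$ gives
$$\varphi_\pi(u)=\sum_{k=1}^K\int e^{-z\tau_k}\,\mathbb E_0\Big[v^\top x_k\prod_{l<k}(z+y_lv^\top x_l)\Big]\,d\tau_1\cdots d\tau_k.\tag{3}$$
The integral is over $0<\tau_1<\dots<\tau_k<\min\{X,1/s-1\}$ with $\tau_1<1$. The expectation $\mathbb E_0$ is over menus and uniform signs.

**Lemma 7.** *With high probability, in every phase, $\sup_\pi\int\varphi_\pi\,d\hat\mu-\int\varphi_{\pi_s}d\hat\mu\lesssim n^{-1/2}$.*

**Proof.** This is a form of sparse sampling [Kearns et al., 2002]. The stored menus do not affect the records of $S_1$. Given $\hat G$ and $N\ge1$, they are therefore i.i.d. Write $|||\cdot|||$ for the $L^{\bar K}$ norm over them.

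Let $U_k(\omega)$ be the optimal value under $(\hat G,\rho)$ at history $\omega$, just before the $k$-th menu is shown. Let $Q_k(\omega,x)$ be the action value. Let $\hat U_k,\hat Q_k$ be the computed versions, and let $U'_k$ be the actual value of $\pi_s$ under $(\hat G,\rho)$. Put
$$e_k=\sup_\omega|||\hat U_k(\omega)-U_k(\omega)|||,\qquad f_k=\sup_\omega|||U_k(\omega)-U'_k(\omega)|||,$$
with $e_{K+1}=f_{K+1}=0$.

Minkowski's inequality gives $|||\hat Q_k(\omega,x)-Q_k(\omega,x)|||\le e_{k+1}$. The function $\hat Q_k$ is independent of block $k$, and a maximum over $L$ items multiplies the norm by at most $L^{1/\bar K}$. With Hoeffding's inequality for the block average,
$$e_k\le L^{1/\bar K}e_{k+1}+CK\sqrt{\bar K/N},\qquad f_k\le L^{1/\bar K}(2e_{k+1}+f_{k+1}).$$
Since $K\le\bar K$, we get $f_1\lesssim N^{-1/2}$. By Markov's inequality, the loss per newcomer is $\lesssim(1+N)^{-1/2}$ with high probability. This is also true when $N=0$.

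Under $\hat G$, a user is a newcomer with probability $\int(1-e^{-z})d\hat\mu\le\hat a_1\lesssim a_1+1/n$. Each user of $S_2$ visits in $[s/2,s)$ with probability at least $a_1/2$, so $1+na_1\lesssim1+N$ with high probability. The loss is thus $\lesssim(a_1+1/n)/\sqrt{1+na_1}\lesssim n^{-1/2}$. ∎

Define the extrapolation error $\Delta_s=\sup_\pi\big|\int\varphi_\pi\,d(\mu-\hat\mu)\big|$.

**Lemma 8.** *With high probability, the regret summed over the first $K$ visits of all users first seen after $s_0$ is at most*
$$nV(G)+\frac{4nK^2}X+2n\sum_s\Delta_s+\tilde O(\sqrt n).\tag{4}$$

**Proof.** Let $J_s(\pi)$ be the expected regret of $\pi$ on the first $K$ visits of a user from $G$, counted only if she is first seen in $[s,2s)$. Given the history at time $s$, the unseen users are i.i.d. with law $\mu/a_0$. Their contributions to this phase lie in $[0,2K]$ and have mean $J_s(\pi_s)/a_0$. Apply Hoeffding's inequality to the number of these users and then to their contributions. With high probability the phase contributes at most $nJ_s(\pi_s)+\tilde O(\sqrt n)$.

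Let $\bar J_s$ be the part of $J_s$ incurred before $(1+X)s$. The sum $\bar J_s(\pi)+\int\varphi_\pi d\mu$ does not depend on $\pi$. Lemma 7 therefore gives
$$\bar J_s(\pi_s)\le\inf_\pi\bar J_s(\pi)+2\Delta_s+\tilde O(n^{-1/2}).$$
The terms $\bar J_s(\pi)$ are disjoint parts of the regret of $\pi$, so $\sum_s\inf_\pi\bar J_s(\pi)\le V(G)$.

It remains to bound $J_s-\bar J_s$. Continue the user's visit times $t_1<t_2<\cdots$ beyond time $1$. A visit is omitted from $\bar J_s$ only if $t_1/t_K<2/X$. At any positive rate, $t_1/t_K$ is distributed as the minimum of $K-1$ uniform variables, so this has probability at most $2K/X$. Hence $\sum_s\sup_\pi(J_s-\bar J_s)(\pi)\le4K^2/X$. ∎

### A.3 Extrapolation

**Lemma 9.** *On the cone $\|v\|\le z$, for every policy, $|\varphi_\pi|\lesssim\min\{1,z\}$ and*
$$\|D^j\varphi_\pi(u)\|\lesssim\max\{z,1/X\}^{1-j},\qquad1\le j\le r.\tag{5}$$

**Proof.** Clearly $|\varphi_\pi|\le K$. Differentiate the $k$-th integrand of (3) in $j\ge0$ unit directions. A differentiated linear factor is at most $2$ in absolute value. An undifferentiated factor $z+y_lv^\top x_l$ is nonnegative with conditional mean $z$, and $|v^\top x_k|\le z$. The derivative is therefore at most
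$$\sum_{i\le j\wedge k}\binom ji(2k)^iz^{k-i}\tau_k^{j-i}e^{-z\tau_k}.$$

For $k\ge2$ and $\tau_k=\tau$, the other times range over a volume at most $\tau^{k-2}/(k-2)!$, because $\tau_1<1$. It remains to bound
$$\frac1{(k-2)!}\int_0^X\tau^{j-2}(z\tau)^{k-i}e^{-z\tau}\,d\tau.$$
Extending the integral to infinity gives $z^{1-j}(k-i+j-2)!/(k-2)!\le(K+j)^jz^{1-j}$. For $j\ge2$, the inequality $(z\tau)^{k-i}e^{-z\tau}\le k!$ also gives the bound $K^2X^{j-1}$.

For $k=1$ the integral is over $[0,1]$, and it is at most $C\min\{1,z^{1-j}\}$. ∎

**Lemma 10.** *On the event of Lemma 6, in every phase:*

- *(i) in F1, $\Delta_s\lesssim n^{-1/r}$, and $\Delta_s\lesssim n^{-1/2}$ for a power law;*
- *(ii) in F2, $\Delta_s\lesssim n^{-1/\nu}$;*
- *(iii) in F3, $\Delta_s\le\ln^{-2}n$.*

**Proof of (i).** Write $G=H\otimes F$ and $\hat G=\hat H\otimes F$, so that $\hat a_k=a_k$. The moments of $H-\hat H$ of degree at most $r$ are entries of $(M_r-\hat M_r)/a_r$, and they are at most $2$. Hence they are $\lesssim(1+na_r)^{-1/2}$.

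By Lemma 9, $f(\theta)=\int\varphi_\pi(z,z\theta)e^{-z}dF$ has all derivatives of order at most $r$ bounded by $\lesssim a_1$. By Lemma 15, $f$ agrees on the at most $r+1$ atoms of $H$ and $\hat H$ with a polynomial of degree at most $r$ whose coefficients are $\lesssim a_1$. Thus
$$\Delta_s\lesssim\frac{a_1}{\sqrt{1+na_r}}.\tag{6}$$
Hölder's inequality gives $a_1\le a_r^{1/r}$, so $\Delta_s\lesssim n^{-1/r}$.

For a power law it suffices to show $a_1\le C\sqrt{a_r+1/n}$. By Cauchy–Schwarz, the part of $a_1$ from $z\ge1/2$ is at most $C\sqrt{a_r}$. The other part vanishes unless $z_*=q_0s<1/2$. The density of $z$ is of order $z_*^\beta z^{-1-\beta}$ on $[z_*,z_*n^{1/\beta}]$. Since $z\le z^{\beta/2}$ for $z\le1$, this part is at most $Cz_*^{\beta/2}$. If $z_*n^{1/\beta}\ge1$, integrating over $[1/2,1]$ shows $z_*^\beta\le Ca_r$. Otherwise $z_*^\beta<1/n$.

**Proof of (ii).** Put $\zeta=1/X=n^{-1/\nu}$, and note that $\zeta^r\ge1/n$. Delete from $\mu$ and $\hat\mu$ the atoms with $z>\ln^2T$. Because of the factor $e^{-z}$, this changes every integral below by $O(1/n)$. So for $k\le r$ we still have
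$$\|M_k-\hat M_k\|\lesssim\sqrt{(a_k+\hat a_k)/n}+1/n.$$

List the atoms of both measures as $u_0,\dots,u_r$ in order of increasing $z$. List a shared atom twice, and pad with copies of the origin. Let $\Xi=\max\{z_{r-1},\zeta\}$, so $\Xi\lesssim1$.

One of the two measures has all its atoms in $z\le\Xi$, so its $r$-th moment is at most $\Xi^r$. The last display then gives $a_r+\hat a_r\lesssim\Xi^r$. By Hölder's inequality, $a_k+\hat a_k\lesssim\Xi^k$ for $k\le r$. Hence $\|M_k-\hat M_k\|\lesssim\Xi^{k/2}/\sqrt n$. Since $\|u_l\|\lesssim\sqrt\Xi$ for $l<r$, expanding the product gives
$$\Big\|\int\bigotimes_{l<k}(u-u_l)\,d(\mu-\hat\mu)\Big\|\lesssim\frac{\Xi^{k/2}}{\sqrt n}.$$

Apply Lemma 15 to $\varphi_\pi$ at these nodes. Its coefficients satisfy $|A_0|,\|A_1\|\lesssim1$. For $k\ge2$, the evaluation point in $A_k$ has $z\ge t_lz_l$ for every $l$. By (5),
$$\|A_k\|\lesssim\prod_{l=2}^k\int_0^1\frac{dt}{\max\{tz_l,\zeta\}}\lesssim\prod_{l=2}^k\frac1{\max\{z_l,\zeta\}}\le\zeta^{3-r}\,\Xi^{-(k-r+2)_+}.$$
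The last step uses that the denominators for $l=r-1$ and $l=r$ are at least $\Xi$. Therefore
$$\Delta_s\lesssim n^{-1/2}\zeta^{3-r}\max_{0\le k\le r}\Xi^{k/2-(k-r+2)_+}.$$

If $r\ge5$, every exponent of $\Xi$ is nonnegative and $\nu=2r-4$. The bound is then $n^{-1/2}\zeta^{3-r}=\zeta$. If $r=3$, the least exponent is $-1/2$ and $\nu=3$. The bound is then $n^{-1/2}\zeta^{-1/2}=\zeta$.

**Proof of (iii).** By (3), $\varphi_\pi(u)=\sum_{k\le K}\int_0^X\langle B_k(\tau),u^{\otimes k}\rangle e^{-z\tau}d\tau$ for tensors with $\|B_k(\tau)\|\le(2X)^{k-1}$. Hence $\Delta_s\le K(2X)^K\sup|\Phi(w)|$, where
$$\Phi(w)=\int\langle B,u^{\otimes k}\rangle e^{-wz}\,d(G-\hat G).$$
The supremum is over $k\le K$, unit tensors $B$ and $w\in[1,X+1]$.

On $\operatorname{Re}w>1/2$, the function $\Phi$ is analytic and bounded by $A=2(2K)^K$. Up to sign, $\Phi^{(j)}(1)$ is the inner product of $B$ with a subarray of $M_{k+j}-\hat M_{k+j}$. Apply Lemma 6 with $a_l,\hat a_l\le l!$ and $(k+j)!\le2^{k+j}k!\,j!$. Since $C^KK!=n^{o(1)}$,
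$$|\Phi^{(j)}(1)|/j!\le C^jn^{-1/3}\qquad(0\le j\le\ln n).$$

Now use Euler's transformation. The function $g(\xi)=\Phi(1/(1-\xi))=\sum_jg_j\xi^j$ is bounded by $A$ on the unit disc, so $|g_j|\le A$. Moreover $g_0=\Phi(1)$ and $g_j=\sum_{i=1}^j\binom{j-1}{i-1}\Phi^{(i)}(1)/i!$. So $|g_j|\le(1+C)^jn^{-1/3}$ for $j\le\ln n$.

Split the series at $c\ln n$, with $c$ small. For $0\le\xi\le1-1/(X+1)$,
$$|g(\xi)|\le n^{-1/4}+A(X+1)e^{-c\ln n/(X+1)}.$$
With our choices of $K$ and $X$, for large $n$,
$$\Delta_s\le e^{C(\ln\ln n)^3}\big(n^{-1/4}+e^{-c(\ln\ln n)^4}\big)\le\ln^{-2}n.\qquad∎$$

**Proof of Theorem 1.** In expectation, at most $Ts_0\le2$ users are seen before $s_0$. They cost $O(K)$ on their first $K$ visits. The failure events cost $O(1)$, since the first $K$ visits never cost more than $2Kn$. There are $O(\ln n)$ phases. Substitute Lemma 10 and the values of $K,X$ into (4), and add Lemma 5. ∎

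## B Proof of Theorem 2

### B.1 A first recommendation that depends on high moments

We use weight vectors $\theta(h)=he_1+e_2/8$ with $|h|\le1/8$, and three kinds of item:

- the *probe* $e_1$, with mean reward $h$;
- the *neutral* items $0,e_3,\dots,e_d$, with mean reward $0$;
- the *sure* item $8be_2$, with mean reward $b\in[-1/8,0)$ to be chosen.

Let $\rho_0$ be uniform on the probe and the neutral items. Let $\rho_\varepsilon$ draw the sure item with probability $\varepsilon$ and otherwise draw from $\rho_0$. For $0<\varepsilon<1$ it satisfies item regularity.

For $2\le j\le m$, put $h_i=(i-2j+\frac32)/(16j)$ for $0\le i\le2j-1$. Let $H_0$ and $H_1$ give mass $\binom{2j-1}i2^{2-2j}$ to $h_i$, for even and odd $i$ respectively. Each has $j$ atoms, separated by at least $1/(8m)$. A finite difference of order $2j-1$ annihilates polynomials of lower degree, so their moments agree through degree $2j-2$. The only positive atom belongs to $H_1$. In particular, the common mean $\bar h$ is negative.

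Consider one user with $h\sim H$, known rate $q$ and item law $\rho_0$. Let $I(H,q)$ be the decrease in her optimal regret when one probe reward is revealed for free at time $0$.

**Lemma 11.** *$I(H_0,1)=I(H_1,0)=0$ and $I(H_1,1)>0$.*

**Proof.** Under $H_0$, avoiding the probe whenever possible has zero regret. At rate $0$ there are no visits.

For the last claim let $g(i,l)=\int h(1+h)^i(1-h)^l\,dH_1$. Then $g(0,0)<0$, and $g(i,0)>0$ for large $i$. Choose $i$ with $g(i,0)\le0<g(i+1,0)$. It follows that $g(i,1)=2g(i,0)-g(i+1,0)<0$.

Let $P_\eta>0$ be the probability of the following pattern: the first $i$ menus contain only the probe, and the next visit falls in $[1-\eta,1]$ and offers both the probe and a neutral item. Take any policy that ignores the free reward. When the pattern occurs and the first $i$ rewards are $+1$, modify it to play the probe at that visit exactly when the free reward is $+1$.

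The original choice is wrong for one of the two values of the free reward. The change therefore gains at least $P_\eta2^{-i-1}\min\{g(i+1,0),-g(i,1)\}$. It loses at most $2\eta P_\eta$ on later visits. For small $\eta$, the net gain is at least a positive constant that does not depend on the policy. ∎

Set $\delta=\frac12\min\{I(H_1,1),|\bar h|\}$ and $b=\bar h+\delta$. For a law $G$, define
$$W_G(t,D,x)=\inf_\pi\int qe^{-qt}\,\mathbb E^\pi_{\theta,q}[\text{regret}\mid\text{first visit at }t,\text{ menu }D,\text{ item }x]\,dG.$$
Then $V(G)=\int_0^1\mathbb E_D\min_{x\in D}W_G(t,D,x)\,dt$. Call a menu *critical* if its distinct items are exactly the probe and the sure item. On such a menu, let $\Gamma_G(t)$ be the value of $W_G$ at the sure item minus its value at the probe.

The sure item earns $\delta$ more than the probe on average, and it reveals nothing about $h$. Hence, for each of the three pairs $(H,q_*)$ in Lemma 11,
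$$\Gamma_{H\otimes\delta_q}(t)=qe^{-qt}\big(I(H,q_*)-\delta+o(1)\big)\quad\text{as }\varepsilon,t\to0,\ q\to q_*.\tag{7}$$
Here $\delta_q$ is a point mass. To justify the error term, couple the later visit times and menus with their limits so that they differ with probability $o(1)$. Regret is at most twice a Poisson count of bounded mean, so the cost of every policy changes by $o(1)$ uniformly.

Fix $\varepsilon$ so that the error in (7) is at most $\delta/2$ whenever $t\le\varepsilon$ and $|q-q_*|\le\varepsilon$. The bracket is then at least $\delta/2$ for $(H_1,1)$, and at most $-\delta/2$ for the other two pairs.

### B.2 A two-point bound

To handle adaptive recommendations, attach a hidden *mark* to each visit. For $l=1,2$, the mark equals $\pm e_l$ with probability $\frac14\pm\frac12\theta^\top e_l$. Its mean is $\theta$, so rewards may be generated with mean $\text{mark}^\top x$. Call the four probabilities $\sigma_1(\theta),\dots,\sigma_4(\theta)$. A user's mark counts $\mathbf k\in\mathbb N^4$ up to time $t_0$ have law
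$$P_G(\mathbf k)=\int e^{-qt_0}\prod_{l=1}^4\frac{(qt_0\sigma_l(\theta))^{k_l}}{k_l!}\,dG.\tag{8}$$
Given all the counts, the interaction up to $t_0$ can be simulated without knowing $G$.

**Lemma 12.** *Suppose that $\Gamma_{G_0}\le-c$ and $\Gamma_{G_1}\ge c$ on $[0,t_0]$, and that $\mathrm{TV}(P_{G_0}^{\otimes n},P_{G_1}^{\otimes n})\le1/2$. Then every algorithm has $\mathcal E=\Omega(nt_0)$ under $G_0$ or $G_1$.*

**Proof.** Fix a user $i$. Suppose her first visit is at $t\le t_0$ and has a critical menu. The item chosen depends only on $t$, the menu, the learner's seed and the other users' earlier data. Conditioning on all randomness external to $i$, as in Section 2, shows that her regret exceeds $V(G)$ by at least
$$\mathbb P(D\text{ is critical})\int_0^{t_0}|\Gamma_G(t)|\,\mathbb P_G(\text{the choice at }t\text{ has the larger }W_G)\,dt.$$
The wrong choice is the probe under $G_0$ and the sure item under $G_1$. By the total variation bound, the two error probabilities sum to at least $1/2$. Sum over $i$. ∎

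### B.3 The instances

**The term $\sqrt T$, and part (d).** Let all users share $\theta(h)$ with $h=\pm1/(8\sqrt T)$, so that $V(G)=0$. Over the first $T$ visits, the Kullback–Leibler divergence between the two signs is at most $3Th^2<1/16$. With constant probability a menu contains the probe and a neutral item. Averaged over the sign, the regret is therefore at least $c|h|\,\mathbb E\min\{Z,T\}$, where $Z$ is the total number of visits.

For equal rates $T/n$, and for a power law of mean $T/n$, all rates are $O(T)$. Thus $\mathbb EZ=T$ and $\mathbb EZ^2=O(T^2)$. The Paley–Zygmund inequality gives $\mathcal E=\Omega(\sqrt T)$. Equal rates belong to all three models, so it remains to prove the terms in $n$.

**Part (a).** Take $j=m$ and $G_i=H_i\otimes\delta_1$. The sign conditions follow from (7). By (8), the two count laws agree whenever $|\mathbf k|\le2m-2$. Their total variation is therefore at most $\mathbb P(\mathrm{Poisson}(t_0)\ge2m-1)\le t_0^{2m-1}$. Apply Lemma 12 with $t_0=(2n)^{-1/(2m-1)}$.

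**Part (b).** For $m=2$, use part (a). For $m\ge3$, take $j=m-1$ and
$$G_i=\tfrac12H_i\otimes\delta_1+\tfrac12\delta_{(\theta=0,\;q=1/t_0)}.$$
The added frequent cluster has zero regret under every policy. So $\Gamma$ is merely halved, and the sign conditions hold.

The count laws agree for $|\mathbf k|\le2m-4$. For $|\mathbf k|=k\ge2m-3$, they differ by at most $t_0^k/\prod_lk_l!$. The frequent cluster alone gives $P_{G_0}(\mathbf k)\ge4^{-k}/(2e\prod_lk_l!)$. Hence
$$\chi^2(P_{G_1}\|P_{G_0})\le2e\sum_{k\ge2m-3}\frac{(16t_0^2)^k}{k!}\le Ct_0^{4m-6}.$$
Lemma 12 applies with $t_0=cn^{-1/(4m-6)}$. The expected traffic is at most $n/t_0=O(n^{7/6})$, which is below $T$ for large $n$.

**Part (c).** Take $j=2$ and $G_i=H_1\otimes F_i$, with $F_0,F_1$ constructed as follows. Let $\ell=\lceil\ln n\rceil$ and let $\eta\le\varepsilon$ be a small constant. Put
$$\Pi(\xi)=\xi(\xi-\eta)\prod_{i=1}^\ell(1-\xi/i^2).$$
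For each of its $\ell+2$ roots $\xi$, let $c_\xi=\eta/\Pi'(\xi)$. These are divided-difference weights, so they annihilate polynomials of degree at most $\ell$. We have $c_0=-1$, and
$$|\Pi'(i^2)|=(i^2-\eta)\frac{(\ell-i)!\,(\ell+i)!}{2(\ell!)^2}\ge\frac{i^2}4.$$
Thus $\sum_{i\ge1}|c_{i^2}|\le7\eta$. The weights sum to zero, so $|c_\eta-1|\le7\eta$.

Give the rate $q_\xi=\eta+\xi/\eta$ the mass $\eta|c_\xi|/(4q_\xi)$. Put this mass in $F_0$ if $c_\xi<0$ and in $F_1$ if $c_\xi>0$. Put the remaining mass of each law at rate $0$. Both laws have mean at most $1$, and their moments agree through degree $\ell+1$.

*Signs.* In $W_{G_i}$, the rate $q_\xi$ has weight $\frac\eta4|c_\xi|e^{-q_\xi t}$. The main rate is $\eta$ for $G_0$ and $1+\eta$ for $G_1$. The other rates have total weight $O(\eta^2)$. Since regret is nonnegative, $W_{G_i}$ is at least its value for the main rate alone.

For an upper bound on $W_{G_i}$, follow a near-optimal policy for the main rate during $\lceil\eta^{-1/2}\rceil$ visits. Then switch to the policy of Lemma 13. This costs a user of the main rate $O(\sqrt\eta)$ extra, because her number of visits has bounded second moment. It costs any other user $O(\eta^{-1/2})$ in total. These constants do not depend on $\eta$.

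So $W_{G_i}$ is within $O(\eta^{3/2})$ of its value for the main rate. By (7), the main rate gives $\Gamma$ the required sign, with magnitude $\Omega(\eta\delta)$. The sign conditions thus hold for small $\eta$.

*Indistinguishability.* Take $t_0=\eta/(40\ell)$, so that $qt_0\le\ell/20$ for all rates. Given their total, the mark counts have the same law under $G_0$ and $G_1$. Expand $e^{-qt_0}$ in the law of the total and cancel the matching moments. This gives
$$2\,\mathrm{TV}(P_{G_0},P_{G_1})\le\sum_{k>\ell}\frac{(\ell/10)^k}{k!}\le\sum_{k>\ell}(e/10)^k\le\frac1n.$$
Lemma 12 gives $\mathcal E=\Omega(n/\ln n)$. ∎

## C Proofs in the Discussion Part

**Proof of Corollary 3.** As before, we may assume $n\ge\sqrt T$. The law $G$ has at most $m$ atoms. In an i.i.d. sample of size $n$ from $G$, the most likely vector of type counts is that of the fixed population. It therefore has probability at least $(n+1)^{-m}$. Given this event, the sample is a random relabelling of the fixed population, and XCLUB treats labels symmetrically.

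The high-probability bounds of Lemmas 8 and 10 survive conditioning on an event of this probability. Lemma 5 and the bound on users seen before $s_0$ hold directly for fixed types. ∎

**Proof of Corollary 4.** The analysis of the first $K$ visits in F3 uses neither clusters nor a gap. By Lemma 13, each later visit has expected regret at most $2\,\mathbb E\|\hat\theta-\theta\|\le C/\sqrt K\le C/\ln\ln T$. ∎

## D Technical Lemmas

**Lemma 13.** *Fix the types and visit times. Let $\hat\theta$ be a least-squares estimate from a user's first $k$ visits, projected onto the unit ball. Under any algorithm, $\mathbb P(\|\hat\theta-\theta\|\ge\epsilon)\le Ce^{-ck\epsilon^2}$ for $0<\epsilon\le2$. Consequently, if the cluster vectors are known, playing greedily for the one nearest to $\hat\theta$ has regret $O(1)$ at every rate.*

**Proof.** By (1) and Azuma's inequality applied entrywise, $\sum_lx_lx_l^\top\succeq\frac{\kappa k}2I$ except with probability $Ce^{-ck}$. Likewise $\|\sum_lx_l(y_l-\theta^\top x_l)\|<\kappa k\epsilon/2$ except with probability $Ce^{-ck\epsilon^2}$. For the last claim, take $\epsilon=\gamma/2$ and sum over $k$. ∎

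**Lemma 14** (Cesa-Bianchi and Lugosi [2006], Section 3.3). *Let outcomes and expert predictions lie in $[-1,1]$. With $N$ experts and learning rate $1/8$, the exponentially weighted mean has cumulative squared loss at most $8\ln N$ above that of any expert.*

**Lemma 15** (Kergin [1980]; Micchelli [1980]). *Let $f$ be smooth on a Euclidean space, and let $u_0,\dots,u_r$ be points, possibly repeated. Put $A_0=f(u_0)$ and*
$$A_k=\int_{t_l\ge0,\ \sum_lt_l\le1}D^kf\Big(u_0+\sum_{l=1}^kt_l(u_l-u_0)\Big)\,dt_1\cdots dt_k.$$
*Then the polynomial $\sum_{k=0}^r\big\langle A_k,\bigotimes_{l<k}(u-u_l)\big\rangle$ equals $f(u)$ at each of $u_0,\dots,u_r$.*
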